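# The Minimax Risk of Distributed Multi-Task Learning on Every Graph and at Every Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the best excess error of graph-based multi-task learning with $n$ samples per machine and $T\le n$ rounds of communication. The result holds for every weighted graph and every level of smoothness, and it improves both terms in the guarantee of Wang, Wang, Kolar and Srebro (2018). We also give a method that communicates only along the graph, at a cost that does not involve the spectral gap.

## 1 Introduction

We study $m$ machines, each learning its own predictor from its own data distribution. A weighted graph says which predictors should be close (Evgeniou et al., 2005; Maurer, 2006). The machines want to compete with the best predictors that have norm at most $B$ and vary little over the graph.

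For $L$-Lipschitz, $\beta$-smooth convex losses, the main theorem of Wang et al. (2018, Theorem 3) gives excess error

$$
\mathcal O\left(\frac{LB}{\sqrt{n\,m_{\rm eff}}}+\frac{\beta B^2}{T^2}\right) \tag{1}
$$

with $n$ samples per machine and $T\le n$ broadcast rounds. Here $m_{\rm eff}\in[1,m]$ measures how related the tasks are. We show that the minimax error is

$$
\Theta\left(\mathcal E+\min\left\{\frac{\beta B^2}{T^2},\ \frac{LB}{T\sqrt n}\right\}\right),
$$

where $\mathcal E$ is the value of a convex program in $m+1$ variables. Up to a constant, $\mathcal E$ never exceeds the first term of (1), and it can be smaller by a factor of order $m^{1/4}$. Unlike that term, it also decreases as the loss becomes smoother. When messages must follow the edges of the graph and $\beta\ge L/B$, we obtain error $\mathcal O(\mathcal E+LB/\sqrt{nT})$ on every graph. This is optimal on paths and cycles.

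Later work has mostly treated optimization and statistics separately. Hanzely et al. (2020) and Sadiev et al. (2021) determine, up to logarithms, the communication needed to minimize a given strongly convex penalized objective, the latter with a Laplacian penalty. Their lower bounds do not constrain a learner, who is free to choose the objective. Chen et al. (2021) and Yu et al. (2024) study minimax estimation for strongly convex tasks whose optima lie near a common center. Yu et al. also bound the rounds used by their method. Kirichenko and van Zanten (2017) give minimax bounds for regression and classification on graphs that satisfy a shape assumption. We know of no earlier matching bounds for convex losses on a general graph. The sources of our techniques are credited where they are used.

**Notations** The columns of $\mathbf W\in\mathbb R^{d\times m}$ are $\mathbf w_1,\dots,\mathbf w_m$. For $\mathbf Q\succeq0$ we write $\|\mathbf W\|_{\mathbf Q}^2=\operatorname{tr}(\mathbf W\mathbf Q\mathbf W^\top)$. Standard basis vectors are $\mathbf e_i$, and $\Pi_{\mathcal Z}$ is the orthogonal projection onto a subspace $\mathcal Z$. The symbols $\mathcal O$ and $\Theta$ hide only absolute constants, while $\widetilde{\mathcal O}$ also hides logarithms. Throughout,
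$$\nu=L/\sqrt n.$$

## 2 Graph-based multi-task learning

Machine $i$ draws $n$ independent samples from $\mathcal D_i$, independently of the other machines. The loss $\ell(\cdot,\mathbf z)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$. We allow $\beta\in(0,\infty]$, where $\beta=\infty$ means that no smoothness is assumed. Write

$$F_i(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal D_i}\ell(\mathbf w,\mathbf z),\qquad \mathcal F(\mathbf W)=\sum_iF_i(\mathbf w_i),\qquad F=\mathcal F/m.$$

Let $\mathbf L$ be the Laplacian of a known graph with nonnegative weights. For $B,S>0$, let $\mathbf W^*$ minimize $F$ over

$$\Omega=\{\mathbf W:\ \|\mathbf w_i\|\le B\text{ for all }i,\ \ \|\mathbf W\|_{\mathbf L}\le S\}.$$

The *excess error* of an output $\mathbf W$ is $\mathbb EF(\mathbf W)-F(\mathbf W^*)$. As in Wang et al. (2018), the output need not lie in $\Omega$. The first term of (1) is

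$$\varepsilon_C=\frac{\nu B}{\sqrt{m_{\rm eff}}},\qquad m_{\rm eff}=\frac{m}{\operatorname{tr}\left[(\mathbf I+mB^2S^{-2}\mathbf L)^{-1}\right]}.$$

**Algorithms** A machine may query the value or gradient of any of its sampled losses, or the proximal map of any nonnegative combination of them. In each of $T$ rounds it may send anything to anyone. Algorithms may be randomized. We require only that they be *dimension-free*: some finite $q$, independent of $d$ and of the answers received, bounds each machine's number of queries and the norms of its query points and output. The minimax error $\mathfrak R(n,T)$ is the infimum over such algorithms of the worst excess error over $d$, $\ell$ and the distributions.

**Regularized ERM** We start from the stability bound of Wang et al. (2018, Lemma 1), which builds on Shalev-Shwartz et al. (2009). We state it for a general quadratic regularizer.

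**Lemma 1.** *Fix $\mathbf Q\succ0$ and $\mathbf W^0,\mathbf V\in\mathbb R^{d\times m}$. Let $\widehat F_i$ be the empirical loss on $b$ samples from $\mathcal D_i$, and let $\widehat{\mathbf W}$ minimize $\sum_i\widehat F_i(\mathbf w_i)+\frac12\|\mathbf W-\mathbf W^0\|_{\mathbf Q}^2$. Then*

$$\mathbb E\left[\mathcal F(\widehat{\mathbf W})+\tfrac12\|\widehat{\mathbf W}-\mathbf W^0\|_{\mathbf Q}^2\right]\le\mathcal F(\mathbf V)+\tfrac12\|\mathbf V-\mathbf W^0\|_{\mathbf Q}^2+\frac{2L^2}{b}\operatorname{tr}\mathbf Q^{-1}.$$

Wang et al. obtain $\varepsilon_C$ from $\mathbf Q=\eta\mathbf I+\tau\mathbf L$. The optimal rate differs in two ways: each task has its own ridge weight, and smoothness removes part of the trace. Define

$$
\mathcal E=\frac1m\min_{\eta_1,\dots,\eta_m,\tau\ge0}\left\{B^2\sum_i\eta_i+\tau S^2+\nu^2\operatorname{tr}\left[\mathbf R^{-1}-(\mathbf R+\beta\mathbf I)^{-1}\right]\right\}, \tag{2}
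$$

where $\mathbf R=\operatorname{diag}(\boldsymbol\eta)+\tau\mathbf L\succ0$, and $(\mathbf R+\beta\mathbf I)^{-1}=0$ if $\beta=\infty$. The objective diverges at infinity and near singular $\mathbf R$, so the minimum is attained. From now on $\mathbf R$ denotes a minimizer, with eigenvalues $r_j$ and orthonormal eigenvectors $\mathbf v_j$. It can be computed before seeing any data.

**Theorem 2.** *For every weighted graph, all $B,S,L>0$, all $\beta\in(0,\infty]$ and all $2\le T\le n$,*

$$\mathfrak R(n,T)=\Theta\left(\mathcal E+\min\left\{\frac{\beta B^2}{T^2},\ \frac{\nu B}{T}\right\}\right).$$

*The upper bound is attained with each machine broadcasting one vector of $\mathbb R^d$ per round.*

The upper bound follows from Theorems 3 and 5, and the lower bound from Theorems 8 and 9.

Taking $\eta_i=\eta$ and $\tau=\eta mB^2/S^2$ in (2), and optimizing over $\eta$, gives $\mathcal E\le\sqrt8\,\varepsilon_C$. Two examples show that $\mathcal E$ can be much smaller.

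- Let $\sqrt m$ tasks be isolated and the others form one component. Then $\varepsilon_C\ge\nu Bm^{-1/4}$. Take $\eta_i=\nu/(B\sqrt s)$ on a component of size $s$, and $\tau$ large. For small enough $S$ this gives $\mathcal E=\mathcal O(\nu Bm^{-1/2})$, which saves a factor of order $\sqrt m$ in samples.
- Take the complete graph with weights $1/m$, and $S^2=m\delta^2$ with $\delta\le B$. Then $\varepsilon_C\ge\nu\delta/\sqrt2$. The choices $\eta_i=\nu/(B\sqrt m)$ and $\tau=(\beta\nu^2/\delta^2)^{1/3}$ give
$$\mathcal E\le\frac{2\nu B}{\sqrt m}+2(\beta\nu^2\delta^4)^{1/3}.$$
This is much smaller than $\varepsilon_C$ when $B/\sqrt m\ll\delta\ll\nu/\beta$, that is, for many similar tasks with few samples each.

## 3 Distributed algorithms

Assume $2\le T\le n$. For a parameter $\lambda>0$, split the spectrum of $\mathbf R$ at $\beta$:

$$\mathbf P=\sum_{r_j\le\beta}\frac{\mathbf v_j\mathbf v_j^\top}{r_j+\lambda},\qquad\mathbf C=\sum_{r_j>\beta}\frac{\mathbf v_j\mathbf v_j^\top}{r_j},\qquad D^2=m(\mathcal E+\lambda B^2).$$

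Then $\mathbf P\preceq\mathbf I/\lambda$ and $\mathbf C\preceq\mathbf I/\beta$. Since $\frac1r-\frac1{r+\beta}\ge\frac12\min\{\frac1r,\frac\beta{r^2}\}$, definition (2) gives

$$
\|\mathbf W^*\|^2_{(\mathbf P+\mathbf C)^{-1}}\le\|\mathbf W^*\|^2_{\mathbf R+\lambda\mathbf I}\le D^2,\qquad\nu^2\operatorname{tr}\mathbf P+\beta\nu^2\operatorname{tr}\mathbf C^2\le2m\mathcal E. \tag{3}
$$

The term involving $\mathbf C^2$ is absent when $\beta=\infty$.

### 3.1 Directly solving the regularizer

Wang et al. apply the accelerated stochastic method AC-SA (Lan, 2012) after a change of variables. We apply it only on the low part of the spectrum. The high part is handled by one gradient step at the end.

**Algorithm 1.** Set $\lambda=\beta/T^2$.

1. Run $\lfloor T/2\rfloor$ iterations of AC-SA on $\mathbf U\mapsto\mathcal F(\mathbf U\mathbf P^{1/2})$ over the ball $\|\mathbf U\|_F\le D$. Each iteration uses $\lfloor n/T\rfloor$ fresh samples per machine. From the result $\overline{\mathbf U}$, form $\overline{\mathbf W}=\overline{\mathbf U}\mathbf P^{1/2}$.
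2. Use all remaining samples to compute a minibatch estimate $\widehat{\mathbf G}$ of $\nabla\mathcal F(\overline{\mathbf W})$. Output $\overline{\mathbf W}-\widehat{\mathbf G}\mathbf C$.

Each gradient estimate takes one broadcast round, after which every machine can compute the update.

**Theorem 3.** *For $\beta<\infty$, Algorithm 1 uses at most $T$ rounds and one gradient per sample. Its excess error is $\mathcal O(\mathcal E+\beta B^2/T^2)$.*

### 3.2 Directly optimizing the loss

For large $\beta$ we solve a short sequence of regularized ERM problems, each better conditioned than the last. The scheme follows iterative localization (Feldman et al., 2020) and recursive regularization (Allen-Zhu, 2018). Each problem needs only constant relative accuracy, which avoids logarithmic factors.

Let $K\ge1$ be the largest integer with $24(2^K-2)\le T$. Then $T/48<2^K\le T$. A *schedule with budget $V$* consists of positive definite matrices $\mathbf R_0,\dots,\mathbf R_K$, with $\mathbf R_K$ diagonal, and diagonal matrices $\boldsymbol\Lambda_k$, such that

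$$
\begin{aligned}
&\mathbf R_k\preceq16\mathbf R_{k-1},\qquad\operatorname{tr}\mathbf R_k^{-1}\le4^{-k}V&&(1\le k\le K),\\
&\mathbf R_k\preceq\boldsymbol\Lambda_k\preceq9\cdot4^{K-k}\mathbf R_k&&(1\le k<K).
\end{aligned} \tag{4}
$$

**Algorithm 2.** Set $\mathbf W^0=\mathbf 0$. In phase $k=1,\dots,K$, form empirical losses $\widehat F_i^k$ from $\lfloor n/2^k\rfloor$ fresh samples per machine, and let

$$\Phi_k(\mathbf W)=\sum_i\widehat F_i^k(\mathbf w_i)+\tfrac12\|\mathbf W-\mathbf W^{k-1}\|^2_{\mathbf R_k}.$$

For $k<K$, obtain $\mathbf W^k$ by $24\cdot2^{K-k}$ accelerated proximal gradient steps from $\mathbf W^{k-1}$, in the norm $\|\cdot\|_{\boldsymbol\Lambda_k}$, linearizing the quadratic term. Output the exact minimizer $\mathbf W^K$ of $\Phi_K$.

To take a step at the extrapolated point $\mathbf Y$, machine $l$ sends $\mathbf y_l-\mathbf w_l^{k-1}$ to each $i$ with $(\mathbf R_k)_{li}\ne0$. Every machine then computes one local proximal map. The last phase needs no communication, so the total is $24(2^K-2)\le T$ rounds.

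**Lemma 4.** *For any schedule, Algorithm 2 has excess error at most $\frac1m\left(8\|\mathbf W^*\|_{\mathbf R_0}^2+4\nu^2V\right)$.*

With broadcast we cap the regularizer, taking $\mathbf R_0=(\mathbf P+\mathbf I/h)^{-1}$ with $h=\nu T/B$. This has the effect of replacing each empirical loss by its Moreau envelope, a device used for personalization by Dinh et al. (2020).

**Theorem 5.** *If $\beta\ge\nu T/B$, there is a schedule for which Algorithm 2 has excess error $\mathcal O(\mathcal E+\nu B/T)$.*

### 3.3 Communicating along the graph

The capped regularizer is dense. To keep messages on the graph, we lower edge weights instead. The next lemma shows that this can make any graph well conditioned at a small statistical cost. Write $\mathbf L(a)$ for the Laplacian with edge weights $a$.

**Lemma 6.** *Let $\mathbf Q=\mathbf D+\mathbf L(a)$, with $\mathbf D\succeq\lambda\mathbf I\succ0$ diagonal, and let $s\ge1$. There are weights $0\le a'\le a$ and a diagonal $\boldsymbol\Lambda$ such that $\mathbf Q'=\mathbf D+\mathbf L(a')$ satisfies*

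$$\mathbf Q'\preceq\boldsymbol\Lambda\preceq9s^2\mathbf Q',\qquad\operatorname{tr}\mathbf Q'^{-1}\le\operatorname{tr}\mathbf Q^{-1}+\frac{2m}{\lambda s}.$$

**Theorem 7.** *Suppose $\beta\ge\nu\sqrt T/B$, which holds whenever $\beta\ge L/B$. On every graph there is a schedule for which Algorithm 2 sends vectors only between neighbors and has excess error $\mathcal O(\mathcal E+\nu B/\sqrt T)$. On any weighted path or cycle, this is optimal up to a constant among algorithms with $T$ rounds of communication between neighbors.*

**Comparison of the different approaches** Table 1 collects the guarantees. Algorithm 1 improves (1) without extra gradient evaluations or messages. Algorithm 2 can save rounds, but it reuses samples in local proximal steps. We do not claim that Theorem 7 is optimal on graphs other than paths and cycles. On well-connected graphs the earlier neighbor method can need fewer rounds to reach $\varepsilon_C$.

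Table 1: Guarantees up to constants. The last column assumes $n\ge m_{\rm eff}$ and $\beta\ge L/B$, and $\lambda_m$ is the largest eigenvalue of $\mathbf L$.

| Method | Messages | Excess error | Rounds sufficient for $\mathcal O(\varepsilon_C)$ |
|---|---|---|---|
| Wang et al., Theorem 3 | broadcast | $\varepsilon_C+\beta B^2/T^2$ | $\sqrt{\beta B/L}\,(nm_{\rm eff})^{1/4}$ |
| Theorem 2 | broadcast | $\mathcal E+\min\{\beta B^2/T^2,\nu B/T\}$ | $\sqrt{m_{\rm eff}}$ |
| Wang et al., Section 3.2 | neighbors | $\varepsilon_C$ at convergence | $\widetilde{\mathcal O}\big(\sqrt{\lambda_mmB^2/S^2}\big)$ |
| Theorem 7 | neighbors | $\mathcal E+\nu B/\sqrt T$ | $m_{\rm eff}$ |

## 4 Lower bounds

The first lower bound places no restriction on communication or computation.

**Theorem 8.** *For every graph and all $B,S,L,\beta,n$, there are a dimension and a loss such that every estimator that sees all $mn$ samples has excess error at least $\mathcal E/500$ for some distributions.*

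Linear losses cannot prove this, because a learner can exploit them by leaving $\Omega$. We use the optimality conditions of (2) to build one hard family for each part of the spectrum. The family for the low part relies on the fact that $\mathbf R^{-1}$ has nonnegative entries.

**Theorem 9.** *For every graph, all $B,S,L,\beta$ and all $n,T\ge1$, every dimension-free algorithm has excess error at least*

$$\frac1{300}\min\left\{\frac{\beta B^2}{T^2},\ \frac{\nu B}T\right\}$$

*on some instance. This holds even against the best common predictor of norm at most $B$.*

The usual construction splits Nesterov's (2004) chain between two groups of machines (Arjevani and Shamir, 2015). It fails here, since each machine could simply minimize its own part. In our construction, sampling noise hides each machine's optimum from it. Signal and noise can be separated only by applying a matrix $\mathbf J$, and each application costs a round.

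## 5 Connection to consensus learning

Let the graph be connected and let $S\to0$, so that the comparator becomes the best common predictor. Then $\mathcal E=\mathcal O(LB/\sqrt{mn})$. For $n\ge m$ and $\beta\ge L/B$, this error is reached in $\mathcal O(\sqrt m)$ broadcast rounds, or in $\mathcal O(m)$ rounds between neighbors on any connected graph. No similarity between the distributions is needed.

If the machines must agree on their output, methods that stay in the span of their gradients need order $\sqrt{\beta B^2/\varepsilon}$ rounds for error $\varepsilon$ (Arjevani and Shamir, 2015). On a network this can be multiplied by the inverse square root of the spectral gap (Kluger et al., 2026). At $\varepsilon=LB/\sqrt{mn}$ these counts grow with $n$. Allowing separate outputs removes that growth.

If the distributions are identical, the loss is smooth and $n$ is large enough, logarithmically many rounds suffice (Lee et al., 2017). Theorem 9 shows that this fails for different distributions: order $\sqrt m$ rounds remain necessary however large $n$ is.

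## A Proof of Lemma 1

Replace one sample of machine $i$ by an independent copy, and let $\boldsymbol\Delta$ be the change in the minimizer. Both objectives are 1-strongly convex in $\|\cdot\|_{\mathbf Q}$, and their difference is a $(2L/b)$-Lipschitz function of $\mathbf w_i$. Hence $\|\boldsymbol\Delta\|_{\mathbf Q}^2\le(2L/b)\|\boldsymbol\Delta\mathbf e_i\|$.

By Cauchy–Schwarz, $\|\boldsymbol\Delta\mathbf e_i\|^2\le(\mathbf Q^{-1})_{ii}\|\boldsymbol\Delta\|_{\mathbf Q}^2$. Thus $\|\boldsymbol\Delta\mathbf e_i\|\le2L(\mathbf Q^{-1})_{ii}/b$. Exchanging each sample with its copy gives

$$\mathbb E[F_i(\widehat{\mathbf w}_i)-\widehat F_i(\widehat{\mathbf w}_i)]\le2L^2(\mathbf Q^{-1})_{ii}/b.$$

Sum over $i$, and use that the empirical objective at $\widehat{\mathbf W}$ is at most its value at $\mathbf V$. □

## B Proof of Theorem 3

We use the following result (Lan, 2012, Corollary 1). For a convex $\Lambda$-smooth function on a Euclidean ball of radius $D$, with unbiased gradients of variance at most $\sigma^2$, $t$ iterations of AC-SA return a point in the ball with expected suboptimality $\mathcal O(\Lambda D^2/t^2+\sigma D/\sqrt t)$.

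The error $\boldsymbol\Xi$ of a gradient estimate from $b$ samples per machine has independent centered columns. So $\mathbb E\|\boldsymbol\Xi\|_{\mathbf Q}^2\le(L^2/b)\operatorname{tr}\mathbf Q$ for every $\mathbf Q\succeq0$. In step 1 we therefore have $\Lambda\le\beta/\lambda=T^2$ and $\sigma^2\le L^2\operatorname{tr}\mathbf P/b$, with $t\ge T/3$ and $tb\ge n/6$.

Let $\mathbf W^\circ$ minimize $\mathcal F$ over $\mathcal K=\{\mathbf U\mathbf P^{1/2}:\|\mathbf U\|_F\le D\}$, and put $e=\mathcal F(\overline{\mathbf W})-\mathcal F(\mathbf W^\circ)$. By (3),

$$\mathbb Ee=\mathcal O\big(D^2+D\nu\sqrt{\operatorname{tr}\mathbf P}\big)=\mathcal O(D^2).$$

Let $\mathbf G^\circ$ and $\overline{\mathbf G}$ be the gradients of $\mathcal F$ at $\mathbf W^\circ$ and $\overline{\mathbf W}$. Optimality gives $\langle\mathbf G^\circ,\mathbf W-\mathbf W^\circ\rangle\ge0$ for $\mathbf W\in\mathcal K$. Convexity and smoothness then give $e\ge\|\overline{\mathbf G}-\mathbf G^\circ\|_F^2/(2\beta)$, and so $\|\overline{\mathbf G}-\mathbf G^\circ\|_{\mathbf C}^2\le2e$.

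By (3), we can write $\mathbf W^*=\mathbf U\mathbf P^{1/2}+\mathbf V\mathbf C^{1/2}$ with $\|\mathbf U\|_F,\|\mathbf V\|_F\le D$. The first summand lies in $\mathcal K$, so convexity gives $\mathcal F(\mathbf W^*)\ge\mathcal F(\mathbf W^\circ)-D\|\mathbf G^\circ\|_{\mathbf C}$. Therefore

$$\mathcal F(\overline{\mathbf W})-\mathcal F(\mathbf W^*)\le e+D\sqrt{2e}+D\|\overline{\mathbf G}\|_{\mathbf C}\le2e+D^2+\tfrac12\|\overline{\mathbf G}\|_{\mathbf C}^2.$$

Step 2 uses at least $n/2$ fresh samples per machine. By smoothness and $\beta\mathbf C^2\preceq\mathbf C$,

$$\mathbb E\big[\mathcal F(\overline{\mathbf W}-\widehat{\mathbf G}\mathbf C)\mid\overline{\mathbf W}\big]\le\mathcal F(\overline{\mathbf W})-\tfrac12\|\overline{\mathbf G}\|_{\mathbf C}^2+\beta\nu^2\operatorname{tr}\mathbf C^2.$$

Adding the last two inequalities and using (3), the excess error is $\mathcal O(D^2/m)=\mathcal O(\mathcal E+\beta B^2/T^2)$. □

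## C Proofs of Lemma 4 and Theorem 5

*Proof of Lemma 4.* Let $\widehat{\mathbf W}^k$ minimize $\Phi_k$. When the smooth part of a convex objective is 1-smooth, $t$ accelerated proximal gradient steps from $\mathbf x_0$ leave suboptimality at most $2\|\mathbf x_0-\mathbf x^*\|^2/(t+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). Apply this in the norm $\|\cdot\|_{\boldsymbol\Lambda_k}$. For $k<K$, strong convexity and (4) give

$$\|\mathbf W^k-\widehat{\mathbf W}^k\|_{\mathbf R_k}^2\le\frac{4\|\mathbf W^{k-1}-\widehat{\mathbf W}^k\|_{\boldsymbol\Lambda_k}^2}{576\cdot4^{K-k}}\le\frac1{16}\|\mathbf W^{k-1}-\widehat{\mathbf W}^k\|_{\mathbf R_k}^2.$$

Consequently,

$$\|\mathbf W^k-\widehat{\mathbf W}^k\|_{\mathbf R_{k+1}}^2\le\|\mathbf W^{k-1}-\widehat{\mathbf W}^k\|_{\mathbf R_k}^2. \tag{5}$$

Put $u_k=\mathbb E[\mathcal F(\widehat{\mathbf W}^k)+\frac12\|\widehat{\mathbf W}^k-\mathbf W^{k-1}\|_{\mathbf R_k}^2]$. Apply Lemma 1 to phase $k$, conditionally on the earlier phases. Since $\lfloor n/2^k\rfloor\ge n/2^{k+1}$, its last term is at most $4\cdot2^{-k}\nu^2V$.

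For $k=1$, the choice $\mathbf V=\mathbf W^*$ gives $u_1\le\mathcal F(\mathbf W^*)+8\|\mathbf W^*\|_{\mathbf R_0}^2+2\nu^2V$. For $k\ge2$, the choice $\mathbf V=\widehat{\mathbf W}^{k-1}$ and (5) give $u_k\le u_{k-1}+4\cdot2^{-k}\nu^2V$. Sum these bounds and use $\mathbb E\mathcal F(\mathbf W^K)\le u_K$. □

*Proof of Theorem 5.* Set $h=\nu T/B$ and $\lambda=4^{-K}h$. Define

$$\mathbf R_k=(16^{-k}\mathbf P+4^{-k}\mathbf I/h)^{-1}\quad(0\le k<K),\qquad\mathbf R_K=\tfrac12\,4^Kh\,\mathbf I,\qquad\boldsymbol\Lambda_k=4^kh\,\mathbf I.$$

Since $\mathbf P\preceq4^K\mathbf I/h$, we have $\boldsymbol\Lambda_k^{-1}\preceq\mathbf R_k^{-1}\preceq(1+4^{K-k})\boldsymbol\Lambda_k^{-1}$ for $k<K$. We also have $\mathbf R_K^{-1}\succeq16^{-K}\mathbf P+4^{-K}\mathbf I/h$. Thus (4) holds with $V=2(\operatorname{tr}\mathbf P+m/h)$.

As $h\le\beta$, we have $\mathbf R_0^{-1}\succeq\mathbf P+\mathbf C$. Lemma 4 and (3) bound the excess error by

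$$24\mathcal E+8\lambda B^2+8\nu^2/h.$$

Finally, $\lambda B^2\le48^2\nu B/T$ and $\nu^2/h=\nu B/T$. □

## D Proofs of Lemma 6 and the upper bound in Theorem 7

*Proof of Lemma 6.* Choose $a'$ to maximize

$$\log\det(\mathbf D+\mathbf L(a'))-\frac1{\lambda s^2}\sum_ea'_e\qquad\text{over }0\le a'\le a.$$

For an edge $e=\{u,v\}$, the derivative of the first term in $a'_e$ is $\rho_e=(\mathbf e_u-\mathbf e_v)^\top\mathbf Q'^{-1}(\mathbf e_u-\mathbf e_v)$. Hence

$$\rho_e\ge\frac1{\lambda s^2}\ \text{ if }a'_e>0,\qquad\rho_e\le\frac1{\lambda s^2}\ \text{ if }a'_e<a_e. \tag{6}$$

Draw a rooted spanning forest with probability proportional to $\prod_{\text{edges}}a'_e\prod_{\text{roots}}D_{uu}$. Apply the all-minors matrix-tree theorem (Chaiken, 1982) to the graph with an extra vertex joined to each $u$ by weight $D_{uu}$. It says that the normalizing constant is $\det\mathbf Q'$, and that $u$ has root $v$ with probability $(\mathbf Q'^{-1})_{uv}D_{vv}$.

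Differentiating the normalizing constant shows that $e$ is in the forest with probability $a'_e\rho_e$. Write $D(U)=\sum_{u\in U}D_{uu}$. Given the edges, a tree with vertex set $U$ has root $v$ with probability $D_{vv}/D(U)$. Therefore

$$\mathbf Q'^{-1}=\mathbb E\sum_U\frac{\mathbf 1_U\mathbf 1_U^\top}{D(U)}, \tag{7}$$

where $U$ runs over the vertex sets of the trees. Pilavcı et al. (2021) use this identity for graph smoothing.

**Conditioning.** Let $p_{uv}$ be the probability that $v$ is the parent of $u$, so that $\sum_vp_{uv}\le1$. By (6), $a'_e\le\lambda s^2(p_{uv}+p_{vu})$. We can thus split each weight $a'_e$ between its endpoints so that every vertex receives at most $\lambda s^2$.

Apply $x_u^2+x_v^2\le3x_u^2+2(x_u-x_v)^2$ to the share received by $u$. This shows that the diagonal matrix $\boldsymbol\Gamma$ of weighted degrees under $a'$ satisfies $\boldsymbol\Gamma\preceq3\lambda s^2\mathbf I+2\mathbf L(a')$. With $\boldsymbol\Lambda=\mathbf D+2\boldsymbol\Gamma$,

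$$\mathbf Q'\preceq\boldsymbol\Lambda\preceq(1+6s^2)\mathbf D+4\mathbf L(a')\preceq9s^2\mathbf Q'.$$

**Trace.** By (7), $\operatorname{tr}\mathbf Q'^{-1}=\mathbb E\sum_U|U|/D(U)$. Call an edge *reduced* if $a'_e<a_e$. Call a vertex set *open* if a reduced edge leaves it. We bound three contributions, which together cover all trees.

First, there are at most $m/s$ trees with $|U|>s$. Each contributes at most $1/\lambda$.

Second, consider open trees with $|U|\le s$. Let $H$ be a maximal acyclic set of reduced edges, so $|H|<m$. Some edge of $H$ leaves every open set. By (7), $\rho_e=\mathbb E\sum_{U:\,e\text{ leaves }U}1/D(U)$. By (6), these trees contribute at most $s\sum_{e\in H}\rho_e\le m/(\lambda s)$.

Third, fix a set $U$ that is not open. Write $\mathbf Q'=\mathbf Q_{\rm cut}+\mathbf L_\partial$, where $\mathbf L_\partial$ is the Laplacian of the edges leaving $U$. Let $\mathbf L_U$ be the Laplacian of the subgraph induced on $U$, and let $t(U)$ be its weighted number of spanning trees. Let $0=\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\mathbf D_U^{-1/2}\mathbf L_U\mathbf D_U^{-1/2}$.

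Summing principal minors of order $|U|-1$ gives $\prod_{j\ge2}\mu_j=t(U)D(U)/\det\mathbf D_U$. So $U$ is the vertex set of a tree with probability

$$\frac{t(U)D(U)}{\det(\mathbf D_U+\mathbf L_U)}\cdot\frac{\det\mathbf Q_{\rm cut}}{\det\mathbf Q'}=\left(\prod_{j\ge2}\frac{\mu_j}{1+\mu_j}\right)\frac1{\det(\mathbf I+\mathbf L_\partial^{1/2}\mathbf Q_{\rm cut}^{-1}\mathbf L_\partial^{1/2})}.$$

Raising $a'$ to $a$ leaves $\mathbf L_\partial$ unchanged and can only increase the $\mu_j$ and $\mathbf Q_{\rm cut}$. Hence it can only increase this probability. By (7) for the weights $a$, the sets that are not open contribute at most $\operatorname{tr}\mathbf Q^{-1}$ in total. □

*Proof of the upper bound in Theorem 7.* Set $\lambda=\nu/(B\sqrt T)$ and $\mathbf R_0=\mathbf R+\lambda\mathbf I$. For $1\le k<K$, obtain $\mathbf R_k$ and $\boldsymbol\Lambda_k$ by applying Lemma 6 to $16\mathbf R_{k-1}$, with $s=2^{K-k}$ and diagonal lower bound $16^k\lambda$. Set $\mathbf R_K=16^K\lambda\mathbf I$. All nonzero off-diagonal entries lie on edges of the graph.

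For $1\le k\le K$ we have $\mathbf R_k\preceq16\mathbf R_{k-1}$ and

$$\operatorname{tr}\mathbf R_k^{-1}\le\frac1{16}\operatorname{tr}\mathbf R_{k-1}^{-1}+8^{-k}\frac{2m}{\lambda2^K}.$$

By induction, $\operatorname{tr}\mathbf R_k^{-1}\le8^{-k}V$ with $V=\operatorname{tr}\mathbf R^{-1}+4m/(\lambda2^K)$, so (4) holds. By (2), $\nu^2\operatorname{tr}\mathbf R^{-1}\le m(\mathcal E+\nu^2/\beta)$. Lemma 4 and (3) now give excess error

$$\mathcal O\left(\mathcal E+\lambda B^2+\frac{\nu^2}\beta+\frac{\nu^2}{\lambda T}\right)=\mathcal O\left(\mathcal E+\frac{\nu B}{\sqrt T}\right).\qquad\square$$

## E Proofs of Theorem 8 and the lower bound in Theorem 7

Put $\mathbf N=(\mathbf I+\mathbf R/\beta)^{-1}$, so that $\mathbf R^{-1}-(\mathbf R+\beta\mathbf I)^{-1}=\mathbf R^{-1}\mathbf N$. The gradient in $\mathbf R$ of the last term of (2) is $-\mathbf M$, where

$$\mathbf M=\nu^2[\mathbf R^{-2}-(\mathbf R+\beta\mathbf I)^{-2}]=\nu^2\mathbf R^{-2}\mathbf N(2\mathbf I-\mathbf N).$$

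Increasing $\eta_i$ or $\tau$ cannot decrease the objective. Hence $M_{ii}\le B^2$ and $\operatorname{tr}(\mathbf M\mathbf L)\le S^2$. In particular,

$$\mathbf W^\top\mathbf W\preceq\nu^2\mathbf R^{-2}\mathbf N\quad\Longrightarrow\quad\mathbf W\in\Omega. \tag{8}$$

Stationarity under scaling of $(\boldsymbol\eta,\tau)$ gives $B^2\sum_i\eta_i+\tau S^2=\operatorname{tr}(\mathbf M\mathbf R)\le2\nu^2\operatorname{tr}(\mathbf R^{-1}\mathbf N)$. Thus

$$m\mathcal E\le3(\Sigma_1+\Sigma_2),\qquad\Sigma_1=\sum_{r_j\le\beta}\frac{\nu^2}{r_j},\qquad\Sigma_2=\sum_{r_j>\beta}\frac{\beta\nu^2}{r_j^2}.$$

We give two priors on instances. Under them, the expected excess in $\mathcal F$ is at least $\frac7{512}\Sigma_1$ and $\frac7{512}\Sigma_2$, respectively. One of $\Sigma_1,\Sigma_2$ is at least $m\mathcal E/6$, so Theorem 8 follows.

### E.1 The low part of the spectrum

This is an Assouad-type construction. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So the symmetric matrices

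$$\mathbf X=\nu\mathbf R^{-1}\mathbf N,\qquad\mathbf A=\mathbf N^2$$

have nonnegative entries. Also, $(\mathbf I+\mathbf R/\beta)\mathbf 1\ge\mathbf 1$ implies $\mathbf N\mathbf 1\le\mathbf 1$, and hence $\mathbf A\mathbf 1\le\mathbf 1$.

Take $d=m$ and independent uniform signs $\sigma_1,\dots,\sigma_m$. A sample $\mathbf z$ of machine $i$ has independent coordinates. Its $k$th coordinate is $\frac L2\sqrt{A_{ki}}$ times a random sign of mean $\sigma_k\sqrt{A_{ki}/(4n)}$. Thus $\|\mathbf z\|\le L/2$ and $\mathbb Ez_k=\nu\sigma_kA_{ki}/4$.

Samples carry the index $i$. The loss is $\psi_i(\mathbf w)-\langle\mathbf z,\mathbf w\rangle$, where

$$\psi_i(\mathbf w)=\max_{\|\mathbf g\|\le L/2}\left\{\langle\mathbf g,\mathbf w\rangle-\sum_kX_{ki}|g_k|-\frac{\|\mathbf g\|^2}{2\beta}\right\}. \tag{9}$$

This loss is convex, $L$-Lipschitz and $\beta$-smooth. The function $\psi_i$ vanishes when $|w_k|\le X_{ki}$ for all $k$. By (8), the comparator $\operatorname{diag}(\boldsymbol\sigma)\mathbf X$ lies in $\Omega$, and its value of $\mathcal F$ is $-\frac\nu4\operatorname{tr}(\mathbf A\mathbf X)$.

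Let $\hat\sigma_k$ be the posterior mean of $\sigma_k$. Then $\mathbb E|\hat\sigma_k|$ is the total variation distance between the two possible laws of the $k$th coordinates of the data. The Hellinger bound gives

$$(\mathbb E|\hat\sigma_k|)^2\le1-\prod_i\left(1-\frac{A_{ki}}{4n}\right)^n\le\frac14.$$

The posterior mean of $F_i$ is $\psi_i-\langle\mathbf g,\cdot\rangle$, with $g_k=\nu\hat\sigma_kA_{ki}/4$. Insert this $\mathbf g$ in (9) and use $\mathbb E\hat\sigma_k^2\le\mathbb E|\hat\sigma_k|\le\frac12$. Every estimator then satisfies

$$\mathbb E\mathcal F(\mathbf W)\ge-\frac\nu8\operatorname{tr}(\mathbf A\mathbf X)-\frac{\nu^2}{64\beta}\operatorname{tr}\mathbf A^2.$$

Since $\mathbf N/\beta\preceq\mathbf R^{-1}$, the expected excess is at least

$$\frac\nu8\operatorname{tr}(\mathbf A\mathbf X)-\frac{\nu^2}{64\beta}\operatorname{tr}\mathbf A^2\ge\frac7{64}\nu^2\operatorname{tr}(\mathbf R^{-1}\mathbf N^3)\ge\frac7{512}\Sigma_1.$$

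### E.2 The high part of the spectrum

For $0<h<\infty$, define the Huber function

$$H_h(\mathbf v)=\max_{\|\mathbf g\|\le L}\left\{\langle\mathbf g,\mathbf v\rangle-\frac{\|\mathbf g\|^2}{2h}\right\}.$$

It is convex, $L$-Lipschitz and $h$-smooth. It is at most $\frac h2\|\mathbf v\|^2$, with equality for $\|\mathbf v\|\le L/h$.

Put $a=L/(2h)$. Let $\chi(t)=ht^2/2$ on $[0,a]$, continued by its tangent line for $t>a$. If $\boldsymbol\zeta$ is centered and $\|\boldsymbol\zeta\|=a$, then

$$\chi(\|\mathbf v\|)\le\mathbb EH_h(\mathbf v-\boldsymbol\zeta)-\frac{ha^2}2\le\frac h2\|\mathbf v\|^2. \tag{10}$$

Indeed, equality holds for $\|\mathbf v\|\le a$, and the lower bound extends by convexity along rays.

Assume $\beta<\infty$, since otherwise $\Sigma_2=0$. Take $h=\beta$ and $\theta=a/\sqrt n=\nu/(2\beta)$. Let $x_j=\sqrt{\beta/r_j}$ if $r_j>\beta$, and $x_j=0$ otherwise. Set

$$\mathbf Y=\frac\theta2\sum_jx_j\mathbf v_j\mathbf v_j^\top,\qquad\mathbf W^\circ=\frac\theta2\sum_jx_j^3\mathbf v_j\mathbf v_j^\top,$$

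and append $p$ zero rows to both. The nonzero squared singular values of $\mathbf W^\circ$ are $\beta\nu^2/(16r_j^3)$. By (8), $\mathbf O\mathbf W^\circ\in\Omega$ for every orthogonal $\mathbf O$.

Draw $\mathbf O$ uniformly from the orthogonal group of $\mathbb R^{m+p}$. A sample of machine $i$ is $\mathbf z=\mathbf O(\mathbf y_i+\boldsymbol\zeta)$, with $\boldsymbol\zeta$ uniform on $\{\pm a\mathbf e_l:m<l\le m+p\}$. The loss is $H_\beta(\mathbf w-\mathbf z)$.

Condition on all $mn$ noise vectors, and let $\mathcal Z$ be the span of the unrotated samples. Replacing $\mathbf O$ by $\mathbf O(2\Pi_{\mathcal Z}-\mathbf I)$ preserves both its law and the data. It moves $\mathbf O\mathbf y_i$ by $2\delta_i$, where $\delta_i=\operatorname{dist}(\mathbf y_i,\mathcal Z)$. Since $\chi$ is convex and increasing, (10) shows that the conditional mean of $F_i(\mathbf w_i)-\beta a^2/2$ is at least $\chi(\delta_i)$.

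With probability tending to one as $p\to\infty$, the noise vectors are pairwise orthogonal. On that event the best approximation to $\mathbf y_i$ gives equal weight to the samples of any one machine, so

$$\delta_i^2=\min_{\mathbf c\in\mathbb R^m}\left\{\|\mathbf y_i-\mathbf Y\mathbf c\|^2+\theta^2\|\mathbf c\|^2\right\}\le\theta^2\le a^2.$$

Hence $\chi(\delta_i)=\beta\delta_i^2/2$. Solving these ridge regressions in the eigenbasis gives

$$\sum_i\delta_i^2=\theta^2\sum_j\frac{x_j^2/4}{1+x_j^2/4}\ge\theta^2\sum_j\left(\frac{x_j^2}4-\frac{x_j^4}{16}\right).$$

For the comparator, $x_j\le1$ gives

$$\|\mathbf Y-\mathbf W^\circ\|_F^2=\frac{\theta^2}4\sum_j(x_j-x_j^3)^2\le\frac{\theta^2}4\sum_j(x_j^2-x_j^4).$$

By (10), the expected excess is at least $\frac3{32}\beta\theta^2\sum_jx_j^4-o(1)=\frac3{128}\Sigma_2-o(1)$ as $p\to\infty$. This completes the proof of Theorem 8. □

### E.3 Paths and cycles

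After $T$ rounds on a path or cycle, each output depends on the samples of at most $2T+1$ machines. Use the loss of Appendix E.1 with $d=1$ and with $B$ in place of $X_{ki}$. Give all machines the same distribution: $z=\pm L/2$ with mean $\sigma g$, where $\sigma$ is a uniform sign and $g=\nu/(4\sqrt{2T+1})$.

The same Hellinger bound gives $\mathbb E|\hat\sigma|\le1/2$ at each machine. The common predictor $\sigma B$ has loss $-gB$. Since $g\le\beta B$, the excess error is at least

$$\frac{gB}2-\frac{g^2}{4\beta}\ge\frac{\nu B}{16\sqrt{2T+1}}.$$

Together with Theorem 8, this proves the lower bound in Theorem 7. □

## F Proof of Theorem 9

We hide a fixed instance by a random embedding, as in Woodworth and Srebro (2016). The loss must ignore small components in directions that have not yet been discovered. Which directions those are depends on the samples, so we first build a loss that handles finitely many subspaces at once.

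### F.1 A loss that ignores small components

**Lemma 10.** *Let $\mathcal S$ be a finite family of subspaces of a finite-dimensional Euclidean space. There is a constant $c=c(\mathcal S)$ such that, for every $\xi>0$, some convex, $L$-Lipschitz, $h$-smooth function $\widetilde H$ has the following properties.*

1. *$H_h-c\xi L\le\widetilde H\le H_h$.*
2. *If $\mathcal Z\in\mathcal S$ and $\operatorname{dist}(\mathbf v,\mathcal Z)\le\xi$, then $\widetilde H$ and $\widetilde H\circ\Pi_{\mathcal Z}$ have the same value and gradient at $\mathbf v$.*

*Proof.* Consider a path $\mathbf g_0,\dots,\mathbf g_t$ in which each step is a projection onto a member of $\mathcal S$. We claim that its length is at most $c(\|\mathbf g_0\|^2-\|\mathbf g_t\|^2)^{1/2}$. That such paths have bounded length is due to Güntürk and Thao (2019). We include a proof by induction on $|\mathcal S|$, the empty family being trivial.

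The component in the intersection of all the subspaces never changes, so assume it is zero. By compactness, every iterate $\mathbf g$ then satisfies $\max_{\mathcal Z}\operatorname{dist}(\mathbf g,\mathcal Z)\ge c_1\|\mathbf g\|$, for some $c_1=c_1(\mathcal S)>0$.

Cut the path into consecutive minimal blocks that use every subspace, followed by a remainder. The remainder uses a proper subfamily, as does a block without its last step. By induction and Pythagoras, each piece from $\mathbf g$ to $\mathbf g'$ has length at most $c_2(\|\mathbf g\|^2-\|\mathbf g'\|^2)^{1/2}$. If there is no block, the claim follows.

A block starting at $\mathbf g$ visits every subspace, so its length is at least $c_1\|\mathbf g\|$. It therefore shrinks the norm by a fixed factor $\gamma<1$. If there is a block, the total length is at most $c_2\|\mathbf g_0\|/(1-\gamma)$, while $\|\mathbf g_0\|^2-\|\mathbf g_t\|^2\ge(1-\gamma^2)\|\mathbf g_0\|^2$. This proves the claim.

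Let $\omega(\mathbf g)$ be the supremum of the lengths of such paths from $\mathbf g$. It is a supremum of seminorms, hence convex, and $0\le\omega(\mathbf g)\le c\|\mathbf g\|$. For each $\mathcal Z\in\mathcal S$,

$$\omega(\mathbf g)\ge\|\mathbf g-\Pi_{\mathcal Z}\mathbf g\|+\omega(\Pi_{\mathcal Z}\mathbf g). \tag{11}$$

Define

$$\widetilde H(\mathbf v)=\max_{\|\mathbf g\|\le L}\left\{\langle\mathbf g,\mathbf v\rangle-\frac{\|\mathbf g\|^2}{2h}-\xi\omega(\mathbf g)\right\}.$$

This is convex, $L$-Lipschitz and $h$-smooth, and it satisfies property 1. Its gradient is the unique maximizer. If $\operatorname{dist}(\mathbf v,\mathcal Z)\le\xi$, then (11) shows that replacing $\mathbf g$ by $\Pi_{\mathcal Z}\mathbf g$ does not decrease the objective. So the maximizer lies in $\mathcal Z$ and is the same for $\mathbf v$ and $\Pi_{\mathcal Z}\mathbf v$. This gives property 2. □

### F.2 The instance

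Set $h=\min\{\beta,\nu T/B\}$, $a=L/(2h)$ and $k=T+2$. We must prove a lower bound of $hB^2/(300T^2)$.

On $\mathcal Y=\mathbb R^k\oplus\mathbb R^{n^2}$, define the symmetric matrix $\mathbf J$ by

$$\mathbf v^\top\mathbf J\mathbf v=\frac14\left(\sum_{l<k}(v_l-v_{l+1})^2+v_k^2\right).$$

Then $0\preceq\mathbf J\preceq\mathbf I$, and $\mathbf J$ vanishes on the second summand. Let $\mathcal X=\mathcal Y^{m+1}$, with blocks numbered $0,\dots,m$. Let $\mathbf A_i\mathbf v\in\mathcal X$ have $\mathbf J^{1/2}\mathbf v$ in block $0$, $(\mathbf I-\mathbf J)^{1/2}\mathbf v$ in block $i$, and zeros elsewhere. Thus

$$\mathbf A_i^\top\mathbf A_i=\mathbf I,\qquad\mathbf A_i^\top\mathbf A_l=\mathbf J\quad(l\ne i). \tag{12}$$

Put $\bar{\mathbf y}=\frac B{2\sqrt k}\mathbf e_1$. A sample of machine $i$ is $(i,\mathbf y)$, where $\mathbf y=\bar{\mathbf y}+\boldsymbol\zeta$ and $\boldsymbol\zeta$ is uniform on $\{\pm a\mathbf e_l:k<l\le k+n^2\}$. For its samples $\mathbf y_{i1},\dots,\mathbf y_{in}$, define

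$$\mathcal Y_i^t=\operatorname{span}\{\mathbf y_{i1},\dots,\mathbf y_{in},\mathbf J\bar{\mathbf y},\dots,\mathbf J^t\bar{\mathbf y}\},\qquad0\le t\le T+1.$$

Only finitely many subspaces can arise this way. Apply Lemma 10 to that family with a small $\xi$. Draw a uniformly random linear isometry $\mathbf O:\mathcal X\to\mathbb R^d$, and let

$$\ell(\mathbf w,(i,\mathbf y))=\widetilde H(\mathbf A_i^\top\mathbf O^\top\mathbf w-\mathbf y).$$

The vector $\mathbf u=\frac{2B}{\sqrt k}(k,k-1,\dots,1)\oplus\mathbf 0$ satisfies $\mathbf J\mathbf u=\bar{\mathbf y}$ and $\mathbf u^\top\mathbf J\mathbf u=B^2$. So $\mathbf w^\circ=\mathbf O(\mathbf J^{1/2}\mathbf u,\mathbf 0,\dots,\mathbf 0)$ has norm $B$, and $\mathbf A_i^\top\mathbf O^\top\mathbf w^\circ=\bar{\mathbf y}$ for all $i$. The matrix with all columns equal to $\mathbf w^\circ$ belongs to $\Omega$ for every graph. By (10), every $\mathbf w$ satisfies

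$$F_i(\mathbf w)-F_i(\mathbf w^\circ)\ge\chi\big(\|\mathbf A_i^\top\mathbf O^\top\mathbf w-\bar{\mathbf y}\|\big)-c\xi L. \tag{13}$$

### F.3 One power of $\mathbf J$ per round

Fix the samples and the algorithm's random seed. Stage $t\in\{0,\dots,T\}$ is the local computation after $t$ rounds. Count the outputs as query points of stage $T$. Call a stage-$t$ query point $\mathbf x$ of machine $i$ *good* if

$$\operatorname{dist}(\mathbf A_i^\top\mathbf O^\top\mathbf x,\mathcal Y_i^{t+1})\le\xi.$$

Consider a modified run, in which the stage-$t$ queries of machine $i$ are answered using $\widetilde H\circ\Pi_{\mathcal Y_i^{t+1}}$ in place of $\widetilde H$. In this run, what machine $i$ knows during stage $t$ depends on $\mathbf O$ only through its restriction to

$$\mathcal U=\mathbf A_i\mathcal Y_i^{t+1}+\sum_{l\ne i}\mathbf A_l\mathcal Y_l^t.$$

By (12) and $\mathbf J\mathbf y_{lj}=\mathbf J\bar{\mathbf y}$, we have $\mathbf A_i^\top\mathcal U\subseteq\mathcal Y_i^{t+1}$.

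Given its restriction to $\mathcal U$, the map $\mathbf O$ sends $\mathcal U^\perp$ into $(\mathbf O\mathcal U)^\perp$ by a uniformly random isometry. With $p=\dim\mathcal X$, each query point therefore satisfies

$$\mathbb E\|\Pi_{\mathcal U^\perp}\mathbf O^\top\mathbf x\|^2\le\frac{q^2p}{d-p}.$$

By Markov's inequality and a union bound, all query points of the modified run are good with probability $1-o(1)$ as $d\to\infty$.

At a good point, Lemma 10 shows that the true and modified values and gradients agree. So do the proximal maps. Indeed, the modified proximal point lies in $\mathbf x+\mathbf O\mathbf A_i\mathcal Y_i^{t+1}$, so it is also good and satisfies the true optimality condition. By induction over the queries, the two runs coincide whenever all query points of the modified run are good. Hence the outputs of the true run are good with probability $1-o(1)$.

### F.4 The remaining error

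Let $\mathbf b=k^{-1/2}(1,\dots,1)\oplus\mathbf 0$. Then $\mathbf J\mathbf b$ is a multiple of $\mathbf e_k$. Since $\mathbf J$ is tridiagonal,

$$\langle\mathbf b,\mathbf J^s\bar{\mathbf y}\rangle=0\quad(1\le s\le T+1),\qquad\langle\mathbf b,\bar{\mathbf y}\rangle=\frac B{2k}.$$

With probability at least $1-\binom n2/n^2\ge\frac12$, the noise vectors of machine $i$ are pairwise orthogonal. On that event, take any element of $\mathcal Y_i^{T+1}$, and let $\alpha$ be the sum of its coefficients on the samples. Its component along $\mathbf b$ is $\alpha B/(2k)$. Its component in the second summand has squared norm at least $\alpha^2a^2/n$. Since $a/\sqrt n=\nu/(2h)\ge B/(2k)$,

$$\operatorname{dist}(\bar{\mathbf y},\mathcal Y_i^{T+1})^2\ge\min_\alpha\left\{(1-\alpha)^2\frac{B^2}{4k^2}+\alpha^2\frac{a^2}n\right\}\ge\frac{B^2}{8k^2}.$$

By (13), the excess error averaged over $\mathbf O$ is at least

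$$\left(\frac12-o(1)\right)\chi\left(\frac B{\sqrt8\,k}-\xi\right)-c\xi L.$$

We have $B/(\sqrt8\,k)\le a$. So by choosing $\xi$ small and then $d$ large, we can bring this arbitrarily close to $hB^2/(32k^2)\ge hB^2/(288T^2)$. Some fixed $\mathbf O$ therefore gives excess error at least $hB^2/(300T^2)$. □
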